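# Reliably Beneficial Recourse in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sending rejected users to the nearest accepted point can make a classifier less accurate, even if the users truly improve. We show that another form of recourse is reliably beneficial. We first identify the mechanisms whose effect can be checked on past data: they are those that overcrowd no region of the feature space. We then construct a mechanism that, with high probability, does not increase the risk, and that is nearly optimal among checkable mechanisms whenever the model is accurate. The classifier may be any black box, the label probabilities are arbitrary, and users may decline long moves. Our only assumption on the features is that their log-density has a Lipschitz gradient that can be evaluated. For fixed accuracy, smoothness and range of moves, each recommendation takes time polynomial in the dimension. The main ingredient is an approximation scheme for high-dimensional optimal transport that requires neither convexity nor continuity of the marginals. Exponential dependence on the range of moves is unavoidable.

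## 1 Introduction

When a model turns down a loan application, algorithmic recourse tells the applicant what to change in order to be accepted. The standard recommendation is the cheapest change that flips the decision (Wachter et al., 2017). Fokkema, Garreau and van Erven (2024) showed that this advice can backfire. It gathers applicants on the decision boundary, where half of them default, and so it increases the risk of the Bayes classifier. They concluded that recourse must be rethought before it is widely adopted. As extensions, they proposed accounting for the users' effort and for losses that differ between the parties.

An obvious repair is to send applicants to points where the model predicts a high chance of repayment. This raises two difficulties. An optimizer may find points at which the model is confidently wrong, and past data cannot reveal this if no earlier applicant looked similar. Recommending the features of earlier applicants does not scale either: in $d$ dimensions, the nearest member of a Gaussian sample of subexponential size is at distance of order $\sqrt d$. We need recommendations that are close to each individual user and yet, taken together, look like the data.

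**Main Contributions.** We work in the framework of Fokkema et al., recalled in Section 2. In Section 3 we show that the effect of a mechanism can be audited essentially if and only if its destinations have bounded density with respect to the data distribution. Section 4 contains the main result on recourse. One efficient procedure is harmless however bad the model is, and nearly minimizes risk plus effort among auditable mechanisms if the model is good.

The result rests on the transport theorem of Section 5, which is our main technical contribution. It solves a capacity-constrained optimal transport problem on $\mathbb R^d$ to any fixed accuracy, one input point at a time, in time polynomial in $d$. Section 6 gives a lower bound. Proofs are in the appendices.

**Harm Is Avoidable.** The harm found by Fokkema et al. can therefore be avoided without giving up the benefit that past data are able to certify. Our constants are very large, so this is a result about what is possible in polynomial time. It does not yet give a practical method.

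### 1.1 Further Related Work

**Recourse and Improvement.** König et al. (2023, 2025) and Avasarala et al. (2026) use causal models to find changes that improve the true label. We take the degree of improvement as given and address the harm that remains. Tsirtsis and Gomez-Rodriguez (2020) optimize explanations over a finite list of feature values. Attias et al. (2025) and Sharma and Sun (2025) study learning with improving agents, under structural conditions on the concept class or covering conditions on the data. The closest formulation to ours is that of Ehyaei et al. (2025). To limit competition between users, they cast recourse as unbalanced transport with a penalty on the density ratio, and solve it on finite point sets.

**Algorithmic Transport.** Beigi et al. (2025) ask when a transport of small or optimal cost can be evaluated in time polynomial in the dimension. For product sources they attain the Knothe–Rosenblatt cost, and for Gaussian sources Talagrand's entropy bound. Both can be far above the optimum. We use their sampling procedure as a subroutine and approach the optimum itself, without a product assumption. Our relaxation is inspired by the short-time limit of the Schrödinger problem (see Léonard, 2014). Other borrowed techniques are credited where they appear.

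## 2 Framework and Main Definitions

### 2.1 General Framework

A user has features $X_0\sim\mu$ on $\mathbb R^d$ and a label $Y\in\{-1,+1\}$. Their joint law is $P$, and $\eta(x)=P(Y=+1\mid X_0=x)$. A classifier $f$ accepts the set $\mathcal X_+$ and rejects its complement $\mathcal X_-$. We also have a model $g:\mathbb R^d\to[0,1]$ of $\eta$. Typically $f$ is obtained by thresholding $g$, but we assume only that $f$, $g$ and $\eta$ are measurable.

A *mechanism* is a randomized rule that offers a rejected user $x$ either nothing or a point $z\in\mathcal X_+$. The user implements the offer with probability $\rho(|x-z|)$, at cost $c(|x-z|)$, where $|\cdot|$ is the Euclidean norm. If $X$ denotes the final features, the label is drawn according to
$$Q(Y=+1\mid X_0,X)=\lambda\eta(X)+(1-\lambda)\eta(X_0).$$
Here $\lambda\in[0,1]$ is known. The value $\lambda=1$ is the *compliant* case of Fokkema et al., and $\lambda=0$ is their *defiant* case. The risks without and with recourse are $R_P=P(f(X_0)\ne Y)$ and $R_Q=Q(f(X)\neq Y)$.

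The *plan* $\Gamma$ of a mechanism is the law of $(X_0,X)$ restricted to the event that the user moves. Its marginals are $\Gamma_0$ and $\Gamma_1$. Put $a_y=y-(1-\lambda)(1-y)$ and $b_y=-\lambda(1-y)$. Comparing the error probabilities before and after a move gives
$$R_P-R_Q=\int\big(a_{\eta(x)}+b_{\eta(z)}\big)\,\Gamma(dx,dz).\tag{1}$$
The *total risk* $\bar R_Q=R_Q+\int c(|x-z|)\,d\Gamma$ also counts the users' effort. We write $\|\nu\|$ for the total mass of $|\nu|$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

**Definition 1.** A mechanism is *$K$-dominated* if $\Gamma_1\le K\mu$.

### 2.2 Specializing the Framework

From Section 4 on we fix a range $D>0$ for the moves and make two assumptions.

- **(A)** The law $\mu$ has a positive density $p$, and $\nabla\log p$ is $L$-Lipschitz.
- **(B)** The cost $c$ is nondecreasing with $c(0)=0$, and $\rho$ is nonincreasing. Both are $(H/D)$-Lipschitz, where $H\ge\max\{1,LD^2\}$.

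Assumption (A) allows multimodal distributions and involves no mixing condition.

Algorithms use real arithmetic, elementary functions, and Gaussian and uniform random numbers. They evaluate $\nabla\log p$ and the other given functions at unit cost, and have no access to $\eta$. Given $K$ and an accuracy $\varepsilon$, we call an algorithm *efficient* if its expected time on every input is at most
$$\exp\big(\operatorname{poly}(H,\log K,1/\varepsilon)\big)\cdot\operatorname{poly}(d),$$
where both polynomials are universal.

## 3 Auditing a Recourse Mechanism

A party that wants to be sure of causing no harm must estimate (1) before deployment.

**Theorem 1 (Auditable Mechanisms).** *Fix $\mu$, $f$, $\lambda>0$ and a mechanism.*

*(a) Suppose that an estimator based on $n$ independent examples from $P$ is within $\varepsilon$ of $R_P-R_Q$ with probability at least $2/3$, for every $\eta$. Then cancelling moves of total mass at most $2\varepsilon/\lambda$ makes the mechanism $4n$-dominated.*

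*(b) If the mechanism is $K$-dominated with $K\ge1$, then $O(K\varepsilon^{-2}\log(2/\delta))$ examples suffice to estimate $R_P-R_Q$ within $\varepsilon$ with probability $1-\delta$, for every $\eta$.*

This is the recourse version of the overlap condition in off-policy evaluation (see Wang et al., 2017). It tells us which mechanisms to compete with. Minimum-cost recourse is not among them when the decision boundary has $\mu$-measure zero.

## 4 Harmless and Near-Optimal Recourse

Let $\bar R^*_{K,D}$ be the infimum of the total risk over all $K$-dominated mechanisms whose moves have length at most $D$. These competitors may know $\eta$ and use unlimited computation. The length restriction is immaterial if $c(D)\ge1$ or $\rho(D)=0$.

**Theorem 2 (Reliably Beneficial Recourse).** *Assume (A) and (B), and let $K\ge2$ and $\varepsilon,\delta\in(0,1)$. There is a procedure that takes $O(K\varepsilon^{-2}\log(2/\delta))$ fresh examples from $P$, processes each efficiently, and returns an efficient mechanism with moves of length at most $(1+\varepsilon)D$. For all $f$, $g$ and $\eta$, with probability at least $1-\delta$:*

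*(a) $R_Q\le R_P$, and the inequality is strict if any recourse is offered;*

*(b) $\bar R_Q\le \bar R^*_{K,D}+2K\|g-\eta\|_1+\varepsilon$.*

Part (a) needs no accuracy from the model. On its own it could be met by never offering recourse, and part (b) rules this out whenever there is an appreciable benefit to be had. Part (b) asks only that $g$ be accurate on average over the original data. The model may have adversarial examples next to every user.

**Variations.** A hard effort budget $D'$ is covered by taking $\rho\equiv1$ and $D=D'/(1+\varepsilon)$. If $\lambda$ is only known to lie in an interval, auditing at both endpoints preserves (a), because (1) is affine in $\lambda$. Other bounded losses, such as a weighted sum of the users' loss and the lender's, only change the functions $a$ and $b$, which Theorem 3 below leaves arbitrary up to normalization.

### 4.1 Gaussian Example

Let the two classes be equally likely, with laws $\mathcal N(\pm m,I_d)$ and $|m|=1$. Take the Bayes classifier, $g=\eta$, $\lambda=1$, $\rho\equiv1$ and $c\equiv0$. Then $L=1$ and $R_P\approx0.159$. Minimum-cost recourse raises the risk to $\frac14+\frac12R_P\approx0.329$.

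Now move each user with $-1<\langle m,x\rangle<0$ to $x+2m$ instead. The density ratio at the destinations is at most $e^2/\cosh 2<2$, and (1) gives a risk below $0.105$. With $K=D=2$ and $H=4$, Theorem 2 therefore achieves risk at most $0.105+\varepsilon$ in every dimension, without using the linear structure.

## 5 Optimal Transport in Polynomial Time

Let $K\ge1$, and suppose that we can evaluate measurable functions
$$a:\mathbb R^d\to[-1,1],\qquad b:\mathbb R^d\to[-1,0],\qquad h_0,h_1:\mathbb R^d\to[0,K],$$
where $\int h_0\,d\mu\le1$. Call a plan $\Gamma$ *feasible* if $\Gamma_1\le h_1\mu$ and $\Gamma=\rho(|x-z|)\,\Omega$ for a measure $\Omega$ of offers that is concentrated on $\{|x-z|\le D\}$ and has first marginal at most $h_0\mu$. Define
$$\operatorname{val}(\Gamma)=\int\big(a(x)+b(z)-c(|x-z|)\big)\,d\Gamma,$$
and let $\mathrm{OPT}$ be its supremum over feasible plans.

**Theorem 3 (Local Transport).** *Assume (A) and (B), and let $\varepsilon\in(0,1)$. There is an efficient algorithm that, on input $x$, offers either nothing or a point $z$ with $h_1(z)>0$ and $|x-z|\le(1+\varepsilon)D$. If inputs are distributed as $h_0\mu$ and offers are implemented with probability $\rho(|x-z|)$, the resulting plan satisfies*
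$$\operatorname{val}(\Gamma)\ge\mathrm{OPT}-\varepsilon.$$
*Moreover, there are efficient randomized functions $0\le\hat r\le h_0$ and $0\le\hat w\le h_1$ whose pointwise means $r,w$ satisfy*
$$\|\Gamma_0-r\mu\|+\|\Gamma_1-w\mu\|\le\varepsilon.\tag{2}$$

The idea is to measure distance by probability. Run the Langevin diffusion of $\mu$ for a short time $s$. Shifting its endpoint by a distance $\ell$ costs a likelihood ratio of about $e^{\ell^2/(4s)}$, in any dimension. Transport thus turns into a flow problem in which the diffusion supplies the edges and distances become capacities. We solve this problem in a dimension-free number of rounds of local averaging, so its solution near one user can be found by simulation from that user.

The flow cannot be used directly, because the diffusion itself travels a distance of about $\sqrt{2sd}$. The last step cancels this motion. We express the user's features as the endpoint of a diffusion path, and perturb the noise that drives the path.

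For ordinary transport in the Wasserstein distance $W_q$, we obtain the following answer to the question of Beigi et al.

**Corollary 4 (Near-Optimal Transport).** *Assume (A) and fix $q\ge1$. Let $\nu_i=h_i\mu$, $i=0,1$, be probability measures with $h_i\le K$ given by oracles, and let a positive bound $W\ge W_q(\nu_0,\nu_1)$ be known. In expected time $\exp(\operatorname{poly}(LW^2,\log K,1/\varepsilon))\operatorname{poly}(d)$, one can map $X\sim\nu_0$ to a point $Z$ with*
$$\|\operatorname{law}(Z)-\nu_1\|\le6\varepsilon,\qquad\mathbb E|X-Z|^q\le W_q(\nu_0,\nu_1)^q+\varepsilon W^q.$$

For example, $\nu_0$ and $\nu_1$ may be $\mu$ conditioned on any two sets of mass at least $1/K$, accessible only through membership tests.

## 6 The Range of Moves

**Theorem 5 (Lower Bound).** *There are constants $C,c_0>0$ such that the following holds for all large $d$ and all $n$. Let $\lambda=1$, $c\equiv0$, $\rho\equiv1$, $K=2$ and $D=8\sqrt d$. Suppose that a procedure uses $n$ examples, offers moves of length at most $2D$, and satisfies Theorem 2(b) with $\varepsilon=1/10$ and $\delta=1/2$ on all instances with $L\le C$ and $g=\eta$. Then, in the worst case, its preprocessing and its treatment of one user together take at least $e^{c_0d}$ expected function evaluations.*

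These instances have $H=O(d)$. A factor $e^{\Omega(H)}$ is therefore necessary, even with a perfect model.

## 7 Conclusion

Recourse can be harmless, nearly optimal among auditable mechanisms, and computable in time polynomial in the dimension, for any classifier. To achieve this, the recommendations must be designed as a transport of the population.

The result needs access to $\nabla\log p$, a known model of the users' response, and costs that depend on Euclidean distance. It also assumes that users follow or decline their own offer, and do not search for a cheaper one. Sparse changes to categorical features are not covered, and we do not know the best dependence on $\varepsilon$.

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

(a) By the Hahn decomposition there is a set $E\subseteq\mathcal X_+$ such that $\Gamma_1\ge4n\mu$ on $E$ and $\Gamma_1\le4n\mu$ off $E$. In particular, $\mu(E)\le1/(4n)$. Take two label functions that agree off $E$ and equal $0$ and $1$, respectively, on $E$. The two samples can be coupled to agree with probability at least $3/4$.

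By (1), the two values of $R_P-R_Q$ differ by $\lambda\Gamma_1(E)$. If this exceeded $2\varepsilon$, the event that the estimate is within $\varepsilon$ of the first value would have probability at least $2/3$ under one law and at most $1/3$ under the other. This contradicts the coupling. Hence $\Gamma_1(E)\le2\varepsilon/\lambda$, and we cancel the moves into $E$.

(b) We prove a slightly stronger statement. Suppose that $\hat r\in[0,1]$ and $\hat w\in[0,K]$ are randomized functions whose means satisfy (2). For an example $(X_0,Y)$, put $y=\mathbf 1\{Y=+1\}$ and
$$Z=\hat r(X_0)\,a_y+\hat w(X_0)\,b_y.$$
Since $a_y$ and $b_y$ are affine in $y$ and bounded by $1$ in absolute value, $\mathbb EZ$ is within $\varepsilon$ of (1). Also $|Z|\le K+1$ and $\mathbb EZ^2\le(K+1)\mathbb E|Z|\le3(K+1)$. By Bernstein's inequality, the average of $O(K\varepsilon^{-2}\log(2/\delta))$ independent copies is within $2\varepsilon$ of (1) with probability $1-\delta$. For (b), use the exact densities and halve $\varepsilon$. ∎

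### A.2 Proof of Theorem 2

Apply Theorem 3 with accuracy $\varepsilon'=\varepsilon/7$ and
$$a=a_{g(\cdot)},\qquad b=b_{g(\cdot)},\qquad h_0=\mathbf 1_{\mathcal X_-},\qquad h_1=K\mathbf 1_{\mathcal X_+}.$$
The feasible plans are exactly those of the competitors. Let $\Gamma$ be the plan obtained. Write $\operatorname{val}_\eta$ for the value with $\eta$ in place of $g$, so that $\operatorname{val}_\eta=R_P-\bar R_Q$.

We have $|a_g-a_\eta|\le2|g-\eta|$ and $|b_g-b_\eta|\le|g-\eta|$, and $h_0h_1=0$. Hence $|\operatorname{val}-\operatorname{val}_\eta|\le K\|g-\eta\|_1$ for every feasible plan. By (2), the same bound holds for $\Gamma$ with an additional $2\varepsilon'$. Therefore
$$\operatorname{val}_\eta(\Gamma)\ge R_P-\bar R^*_{K,D}-2K\|g-\eta\|_1-3\varepsilon'.$$

Estimate (1) for $\Gamma$ within $2\varepsilon'$ as in A.1. Deploy the mechanism if the estimate exceeds $2\varepsilon'$, and otherwise offer no recourse. Suppose that the estimate is accurate. In the first case $R_Q<R_P$, and (b) follows from the display. In the second case $\operatorname{val}_\eta(\Gamma)\le4\varepsilon'$, so offering nothing loses at most a further $4\varepsilon'$. ∎

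## B Proofs for Section 5

### B.1 Setup

Rescale so that $D=1$, and hence $L\le H$. We prove Theorem 3 with all errors $O(H^2\varepsilon)$, assuming that $1/\varepsilon$ is an integer and that $H^2\varepsilon$ is below a small universal constant. Replacing $\varepsilon$ by a suitable multiple of $\varepsilon/H^2$ then gives the theorem. Implied constants are universal. Set
$$J=\frac1\varepsilon,\qquad s=\frac{\varepsilon^7}{\log(eK)},\qquad M=e^{1/s},\qquad \tau=\varepsilon s.$$
For $j=1,\dots,J$, set
$$\ell_j=j\varepsilon,\qquad M_j=e^{(\ell_j+\varepsilon)^2/(4s)},\qquad\rho_j=\rho(\ell_j+4\varepsilon),\qquad c_j=c(\ell_j+4\varepsilon).$$
Note that $K\le M$ and $M_j\le M$.

**The diffusion.** Let $T_t$ be the transition kernel of $dX_t=\nabla\log p(X_t)\,dt+\sqrt2\,dW_t$. Under (A), this diffusion does not explode and is reversible for $\mu$. Thus $\mathsf S_t(du,dv)=\mu(du)T_t(u,dv)$ is symmetric, and $T_t$ maps a measure $w\mu$ to $(T_tw)\mu$. The two marginals of $\phi\,\mathsf S_t$ have $\mu$-densities
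$$A\phi(u)=\int\phi(u,v)\,T_t(u,dv),\qquad B\phi(v)=\int\phi(u,v)\,T_t(v,du).$$
Unless stated otherwise, $t=s$ and $T=T_s$.

**The Euler chain.** For $t\le s$, the chain with $n$ steps is
$$x_0=u,\qquad x_i=x_{i-1}+\tfrac tn\nabla\log p(x_{i-1})+\sqrt{2t/n}\;\omega_i,$$
where $\omega=(\omega_1,\dots,\omega_n)$ is standard Gaussian in $\mathbb R^{nd}$. Paths correspond bijectively to pairs $(u,\omega)$. Write $\operatorname{end}(u,\omega)=x_n$. Unrolling the recursion and using Cauchy–Schwarz gives
$$|\operatorname{end}(u,\omega)-\operatorname{end}(u,\omega')|\le\sqrt{2t}\,e^{Lt}\,|\omega-\omega'|.\tag{3}$$

Let $\mathsf F$ be the law of the path when $u\sim\mu$, and let $\mathsf F^\leftarrow$ be its time reversal. Let $\mathsf S$ be the law of the stationary diffusion on the same time grid. Then
$$\|\mathsf F-\mathsf S\|=\|\mathsf F^\leftarrow-\mathsf S\|\le\sqrt{3d/n}.\tag{4}$$
The equality is reversibility. The bound is the usual Girsanov estimate (as in Dalalyan, 2017). Integration by parts gives $\mathbb E_\mu|\nabla\log p|^2\le Ld$. Since $Lt\le1$, the stationary diffusion therefore has mean squared displacement at most $6dt/n$ within one step. Hence $\mathrm{KL}(\mathsf S\|\mathsf F)\le\frac14tL^2\cdot6dt/n\le3d/(2n)$, and Pinsker's inequality gives (4).

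### B.2 Short Moves Give Bounded Flows

A *flow* is a family $\xi=(r_j,w_j,\phi_j)_{j\le J}$ of nonnegative measurable functions with
$$\sum_jr_j(x)\le h_0(x),\qquad\sum_jw_j(z)\le h_1(z),\qquad\phi_j(u,v)\le M_j.\tag{5}$$
Its *residual* $e(\xi)$ consists of the $2J$ functions $A\phi_j-\rho_jr_j$ and $B\phi_j-Tw_j$. We write $\|e(\xi)\|_1$ for the sum of their norms. With $\psi(t)=t\log t-t+1\ge0$, define
$$V(\xi)=\sum_j\int\big(\rho_j(a-c_j)\,r_j+b\,w_j\big)\,d\mu,$$
$$G(\xi)=V(\xi)-\tau\sum_j\Big(\int\big(\psi(r_j)+\psi(w_j)\big)\,d\mu+\int\psi(\phi_j)\,d\mathsf S_s\Big).$$
Then $G$ is concave and $G\le V\le1$.

**Lemma 6.** *There is a flow $\xi^*$ with $\|e(\xi^*)\|_1\le2\varepsilon^2$ and $G(\xi^*)\ge\mathrm{OPT}-O(H^2\varepsilon)$.*

*Proof.* We first show that, for $|x-z|\le\ell_j$ and every measurable set $E$,
$$T(z,E)\le(M_j/K)\,T(x,E)+\varepsilon^2.\tag{6}$$
We use coupling by change of measure (Arnaudon et al., 2006). Let $X_t$ be the diffusion from $z$, and put $Z_t=X_t+(1-t/s)(x-z)$. Then $Z_0=x$ and $Z_s=X_s$. The process $Z$ solves the diffusion equation with an extra drift $\Delta_t$, where $|\Delta_t|\le\ell_j(L+1/s)$.

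By Girsanov's theorem, the log-likelihood ratio of $Z$ against the diffusion from $x$, evaluated along $Z$, is
$$\frac1{\sqrt2}\int_0^s\Delta_t\cdot dW_t+\frac14\int_0^s|\Delta_t|^2dt.$$
The second term is at most $\ell_j^2/(4s)+L$. The first has mean zero and variance at most $2/s$, so it exceeds $\varepsilon^2/(8s)$ with probability at most $128s/\varepsilon^4\le\varepsilon^2$. Since $L+\log K\le\varepsilon^2/(8s)$, the likelihood ratio is at most $M_j/K$ outside this event. This proves (6).

Take a feasible plan of value at least $\mathrm{OPT}-\varepsilon$. Split its offers as $\Omega=\sum_j\Omega_j$, where the moves in $\Omega_j$ have lengths in $[\ell_j-\varepsilon,\ell_j]$. Let $r_j\mu$ be the first marginal of $\Omega_j$, and let $w_j\mu$ be the second marginal of $\rho_j\Omega_j$. These satisfy (5), because $\rho$ is nonincreasing. By (B), $V\ge\mathrm{OPT}-O(H^2\varepsilon)$.

Let $\pi_j$ be obtained from $\rho_j\Omega_j$ by applying $T$ to the second coordinate. Its marginals are $\rho_jr_j\mu$ and $(Tw_j)\mu$. Integrating (6) and using $r_j\le K$ gives
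$$\pi_j(E)\le M_j\mathsf S_s(E)+\varepsilon^2\|\Omega_j\|\qquad\text{for all measurable }E\subseteq\mathbb R^{2d}.$$
Define $\phi_j\mathsf S_s$ as the minimum of the measures $\pi_j$ and $M_j\mathsf S_s$. It differs from $\pi_j$ by mass at most $\varepsilon^2\|\Omega_j\|$, which gives the bound on the residual.

Finally, $\psi(t)\le t\log M+1$ on $[0,M]$, and the $3J$ functions have total integral at most $3$. Hence $V-G\le3\tau(\log M+J)=O(\varepsilon)$. ∎

### B.3 Finding a Good Flow Locally

**Lemma 7.** *There is a flow $\xi$ with $\|e(\xi)\|_1\le2\varepsilon$ and $V(\xi)\ge\mathrm{OPT}-O(H^2\varepsilon)$. Its components have efficient randomized estimators $\hat r_j,\hat w_j,\hat\phi_j$ that satisfy (5). Each has mean absolute error at most $\varepsilon^2$, under $\mu$ for $\hat r_j,\hat w_j$ and under $\mathsf S_s$ for $\hat\phi_j$.*

*Proof.* We apply the Frank–Wolfe method (see Jaggi, 2013) to the dual problem.

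**The dual.** Let $\theta=(\alpha_j,\beta_j)_{j\le J}$ be functions with values in $[-1/\varepsilon,1/\varepsilon]$, and put
$$\Phi(\theta)=\max_\xi\big\{G(\xi)+\langle\theta,e(\xi)\rangle\big\},$$
where the inner product is that of $L^2(\mu)^{2J}$. By Lemma 6,
$$\Phi(\theta)\ge\mathrm{OPT}-O(H^2\varepsilon)\ge-1.\tag{7}$$

Since $T$ is self-adjoint, the maximization splits into pointwise problems of the form
$$\chi(y)=\max\Big\{\sum_i\big(t_iy_i-\tau\psi(t_i)\big):t\ge0,\ \sum_it_i\le h\Big\}.$$
They are:

- for $(r_j(x))_j$, with $h=h_0(x)$ and $y_j=\rho_j(a(x)-c_j-\alpha_j(x))$;
- for $(w_j(z))_j$, with $h=h_1(z)$ and $y_j=b(z)-T\beta_j(z)$;
- for each scalar $\phi_j(u,v)$, with $h=M_j$ and $y=\alpha_j(u)+\beta_j(v)$.

The maximizer, which is also the gradient of $\chi$, is
$$t_i(y)=e^{y_i/\tau}\min\Big\{1,\ h\Big/\sum_le^{y_l/\tau}\Big\}.$$
Two facts follow from this formula. First, $y_i\ge\tau\log t_i$, so $\chi(y)\ge\tau\sum_i(t_i-1)$. If $\Phi(\theta)\le2$, the components of the maximizing flow therefore have total integral at most $2/\tau+3J\le3/\tau$.

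Second, changing $y$ by at most $\delta$ in each coordinate multiplies each $t_i$ by a factor in $[e^{-2\delta/\tau},e^{2\delta/\tau}]$. Integrating the gradient gives
$$\chi(y+y')\le\chi(y)+t(y)\cdot y'+\frac{2\delta^2}\tau\sum_it_i(y)\qquad\text{if }\|y'\|_\infty\le\delta\le\tau/2.\tag{8}$$

**The iteration.** Put $\kappa=\varepsilon^3/4$, $\gamma=\varepsilon^3\tau^2/200$ and $N=\lfloor1/(\gamma\varepsilon)\rfloor$. Start from $\theta_0=0$, for which $\Phi(\theta_0)\le1$. Let $\xi_k$ be the maximizer at $\theta_k$, let $e_k=e(\xi_k)$, and update
$$\theta_{k+1}=(1-\gamma)\theta_k-\frac\gamma\varepsilon\operatorname{clip}(e_k/\kappa),$$
where $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. The iterates stay in $[-1/\varepsilon,1/\varepsilon]$. Consequently,
$$\operatorname{gap}_k=\langle\theta_k,e_k\rangle+\|e_k\|_1/\varepsilon\ge0.$$
The inequality $y\operatorname{clip}(y/\kappa)\ge|y|-\kappa$ gives
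$$\langle e_k,\theta_{k+1}-\theta_k\rangle\le-\gamma\operatorname{gap}_k+2J\gamma\kappa/\varepsilon=-\gamma\operatorname{gap}_k+\gamma\varepsilon/2.$$

Each argument $y$ changes by at most $\delta=4\gamma/\varepsilon\le\tau/2$. If $\Phi(\theta_k)\le2$, the last terms in (8) contribute at most $96\gamma^2/(\varepsilon\tau)^2\le\gamma\varepsilon/2$ in total. Hence
$$\Phi(\theta_{k+1})\le\Phi(\theta_k)-\gamma\operatorname{gap}_k+\gamma\varepsilon.$$
By induction, $\Phi(\theta_k)\le1+k\gamma\varepsilon\le2$ for all $k\le N$. Summing over $k<N$ and using (7) shows that the average gap is at most $\varepsilon+2/(\gamma N)\le5\varepsilon$.

Let $\xi$ be the average of $\xi_0,\dots,\xi_{N-1}$. Since $G(\xi_k)-\|e_k\|_1/\varepsilon=\Phi(\theta_k)-\operatorname{gap}_k$, concavity and (7) give
$$G(\xi)-\|e(\xi)\|_1/\varepsilon\ge\mathrm{OPT}-O(H^2\varepsilon).$$
Both claims about $\xi$ now follow from $G\le V\le1$ and $\mathrm{OPT}\ge0$.

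**Local evaluation.** We unroll the iteration around the query point, in the spirit of Parnas and Ron (2007). The functions $\xi_k$ and $\theta_{k+1}$ are obtained from $\theta_k$ by a constant number of operations on vector-valued functions, all bounded by $M^{O(1)}$. Each operation is either a pointwise map with Lipschitz constant $M^{O(1)}$, or an average $F\mapsto\int F(\cdot,v)\,T(\cdot,dv)$.

We apply the pointwise maps directly to recursive estimates. To estimate an average at $u$, we run $m$ independent Euler chains of $n$ steps from $u$. We estimate $F(u,v)$ recursively and independently at each endpoint $v$, and take the mean. If the estimator of $F$ has mean absolute error $\zeta$ under $\mathsf S_s$, then by (4) the result has mean absolute error at most
$$\zeta+M^{O(1)}\big(m^{-1/2}+\sqrt{d/n}\big)$$
under $\mu$. Both marginals of $\mathsf S_s$ are $\mu$. So the errors $\zeta_k$ of the estimates of $\theta_k$ satisfy $\zeta_0=0$ and
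$$\zeta_{k+1}\le M^{O(1)}\big(\zeta_k+m^{-1/2}+\sqrt{d/n}\big),$$
and the same bound holds for the estimate of $\xi_k$.

Taking $m=n/d=M^{O(N)}$ large enough makes all errors at most $\varepsilon^2$. The recursion has $M^{O(N^2)}$ nodes, a number independent of $d$, and each node costs $M^{O(N)}\operatorname{poly}(d)$. This is efficient. The estimates are averages of exact maximizers $t(y)$ at perturbed arguments, so they satisfy (5). ∎

### B.4 Bounded Flows Give Short Moves

The algorithm in the next lemma is that of Beigi et al. (2025). We need a tail bound with the sharp leading term. We obtain it from the transport proof of the Prékopa–Leindler inequality; compare Maurey (1991).

**Lemma 8.** *Let $\nu$ be a probability measure with density $F\le e^I$ relative to the standard Gaussian on $\mathbb R^m$. Suppose that we can toss a coin whose success probability at $\omega$ is proportional to $F(\omega)$ and at least $p_0>0$. Then there is a coupling of a standard Gaussian $\omega$ and $\omega'\sim\nu$ with*
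$$\Pr\Big(|\omega-\omega'|>\sqrt{2I}+\sqrt{8\log(1/\varepsilon)}+1\Big)\le2\varepsilon.$$
*Either vector can be sampled given the other with $\operatorname{poly}(m,1/p_0,1/\varepsilon)$ expected operations and tosses.*

*Proof.* Let $\nu_i$ be the conditional law of the $i$th coordinate under $\nu$, given the preceding coordinates $\omega'_{<i}$. We can sample it by completing $\omega'_{<i}$ with fresh Gaussians until the coin succeeds.

For $i=1,\dots,m$, draw $k$ standard Gaussians and, independently, $k$ points from $\nu_i$. Sort both lists, and let $(\omega_i,\omega_i')$ be the entries at a common uniformly random rank. Given the past, these have laws $\mathcal N(0,1)$ and $\nu_i$, so this defines a coupling. To sample one vector given the other, use the given coordinate as one of the $k$ entries of its list, and output the entry of equal rank in the other list. By exchangeability, this gives the same joint law.

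Let $S_i$ be the increasing map that carries $\mathcal N(0,1)$ to $\nu_i$, and put $\omega_i^\circ=S_i^{-1}(\omega'_i)$. Then $\omega_i$ and $\omega_i^\circ$ are the entries at a uniform rank in two independent Gaussian samples. The empirical measure of $k$ standard Gaussians on the line has expected squared $W_2$-distance $O(k^{-1/2})$ from $\mathcal N(0,1)$ (Fournier and Guillin, 2015, Theorem 1). Thus $\mathbb E|\omega-\omega^\circ|^2=O(mk^{-1/2})$. For a suitable $k=O(m^2/\varepsilon^2)$, we get $\Pr(|\omega-\omega^\circ|>1)\le\varepsilon$.

It remains to compare $\omega^\circ$ with $\omega'$. Let $\varphi$ be the standard normal density, and let $F_i\varphi$ be the density of $\nu_i$. Since $F_i$ is bounded away from $0$ and $\infty$, the map $S=S_i$ is locally bi-Lipschitz, and $F_i(S)\varphi(S)S'=\varphi$ almost everywhere. For $\sigma\in(0,1)$, put $x_\sigma=(1-\sigma)x+\sigma S(x)$. Then
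$$\int e^{\sigma(1-\sigma)(S(x)-x)^2/2}\,F_i(S(x))^{-\sigma}\varphi(x)\,dx=\int\varphi(x_\sigma)S'(x)^\sigma dx\le\int\varphi(x_\sigma)\big(1-\sigma+\sigma S'(x)\big)dx=1.$$
We have $\prod_iF_i(\omega_i')=F(\omega')\le e^I$. Successive conditioning therefore gives
$$\mathbb E\exp\big(\sigma(1-\sigma)|\omega'-\omega^\circ|^2/2\big)\le e^{\sigma I}.$$
For $t=\sqrt{2I}+y$ with $y>0$, Markov's inequality with $\sigma=(t^2-2I)/(2t^2)$ yields
$$\Pr(|\omega'-\omega^\circ|>t)\le e^{-(t^2-2I)^2/(8t^2)}\le e^{-y^2/8}.$$
Take $y=\sqrt{8\log(1/\varepsilon)}$. ∎

We now apply this coupling to the noise that drives a path. Coupling the driving noise is a standard way to prove transport inequalities for diffusions (Djellout et al., 2004).

**Lemma 9.** *Let $t\in\{s/2,s\}$ and $1\le\bar M\le M$. Suppose that $\phi:\mathbb R^{2d}\to[0,\bar M]$ has an efficient estimator $\hat\phi\in[0,\bar M]$ with mean absolute error at most $\varepsilon^2$ under $\mathsf S_t$. With $A$ and $B$ taken at time $t$, put*
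$$\nu_0=(T_tA\phi)\mu,\qquad\nu_1=(B\phi)\mu.$$
*For each $i\in\{0,1\}$ there is an efficient Markov kernel that maps $\nu_i$ to within $O(\varepsilon^2)$ of $\nu_{1-i}$. Apart from mass $O(\varepsilon\|\nu_i\|+\varepsilon^2)$, it moves points by at most $\sqrt{4t\log\bar M}+\varepsilon/2$.*

*Proof.* Choose the number $n$ of Euler steps so that (4) is at most $\varepsilon^2/M$. Define
$$\tilde\phi(u,v)=\varepsilon^2+\mathbb E\hat\phi(u,v),\qquad\bar\phi(u)=\mathbb E_\omega\,\tilde\phi\big(u,\operatorname{end}(u,\omega)\big).$$
Both functions lie in $[\varepsilon^2,2\bar M]$. Using one call to $\hat\phi$ and at most one Euler chain, we can toss a coin with success probability exactly $\tilde\phi/(2\bar M)$ or $\bar\phi/(2\bar M)$. Consider the path measures
$$\Pi_0=\bar\phi(x_0)\,\mathsf F,\qquad\Pi_1=\tilde\phi(x_0,x_n)\,\mathsf F.$$

We have $\|\Pi_1-\phi(x_0,x_n)\mathsf S\|\le4\varepsilon^2$. Passing to the marginals of $x_0$ gives $\|\bar\phi-A\phi\|_1\le4\varepsilon^2$, and hence $\|\Pi_0-A\phi(x_0)\mathsf S\|\le5\varepsilon^2$. For both values of $i$, the marginal of $x_n$ under $\Pi_i$ is thus within $5\varepsilon^2$ of $\nu_i$.

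On input $v$, the kernel takes two steps.

1. *Find a path that ends at $v$.* Run the Euler chain from $v$, reverse the path, and accept it with the coin for the weight of $\Pi_i$. Repeat until a path is accepted. This samples the conditional law, given $x_n=v$, of the measure obtained from $\Pi_i$ by replacing $\mathsf F$ with $\mathsf F^\leftarrow$. That measure is within $4\varepsilon^2$ of $\Pi_i$. So this step maps $\nu_i$ to within $O(\varepsilon^2)$ of $\Pi_i$.

2. *Change its noise.* Write the path as $(u,\omega)$, so that $\operatorname{end}(u,\omega)=v$. The measures $\Pi_0$ and $\Pi_1$ have the same marginal in $u$. Given $u$, the noise is standard Gaussian under $\Pi_0$. Under $\Pi_1$ its density relative to the Gaussian is $\tilde\phi(u,\operatorname{end}(u,\cdot))/\bar\phi(u)\le2\bar M/\varepsilon^2$. Use Lemma 8 to pass from one conditional law to the other, keeping $u$ fixed. This maps $\Pi_i$ exactly to $\Pi_{1-i}$. Output the endpoint of the new path.

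All coins succeed with probability at least $\varepsilon^2/(2M)$, so the kernel is efficient. By Lemma 8 and (3), apart from mass $2\varepsilon\|\Pi_i\|+O(\varepsilon^2)$, the endpoint moves by at most
$$\sqrt{2t}\,e^{Lt}\Big(\sqrt{2\log\bar M}+O\big(\sqrt{\log(1/\varepsilon)}\big)\Big)\le\sqrt{4t\log\bar M}+\varepsilon/2.$$
The last inequality uses $t\le\varepsilon^7$, $L\le1/\varepsilon$ and $t\log\bar M\le1$. ∎

### B.5 Proof of Theorem 3

Take the flow $\xi$ of Lemma 7. For each $j$, Lemma 9 supplies three kernels:

| Time | Function of $(u,v)$ | From | To | Length at most |
|---|---|---|---|---|
| $s/2$ | $\rho_jr_j(v)\le K$ | $\rho_jr_j\mu$ | $T(\rho_jr_j)\mu$ | $\varepsilon$ |
| $s$ | $\phi_j(u,v)\le M_j$ | $(TA\phi_j)\mu$ | $(B\phi_j)\mu$ | $\ell_j+2\varepsilon$ |
| $s/2$ | $w_j(v)\le K$ | $(Tw_j)\mu$ | $w_j\mu$ | $\varepsilon$ |

The first and third rows use $T_{s/2}T_{s/2}=T$ and $\sqrt{2s\log K}\le\varepsilon/2$.

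Let $\delta_j=\|A\phi_j-\rho_jr_j\|_1+\|B\phi_j-Tw_j\|_1$, so that $\sum_j\delta_j\le2\varepsilon$. Markov kernels contract $\|\cdot\|$. If we start from $\rho_jr_j\mu$ and apply the three kernels in order, each input is therefore within $O(\varepsilon^2+\delta_j)$ of the measure in the table. The final output is equally close to $w_j\mu$.

Summed over the $J=1/\varepsilon$ values of $j$, these errors are $O(\varepsilon)$. In each row of the table, the masses sum over $j$ to at most $1+2\varepsilon$. Hence the composite moves that are longer than their bound $\ell_j+4\varepsilon$ have total mass $O(\varepsilon)$. Since $w_j\le h_1$, the same holds for those that end where $h_1=0$.

On input $x$ with $h_0(x)>0$, the algorithm proceeds as follows.

1. Choose $j$ with probability $\hat r_j(x)/h_0(x)$. With the remaining probability, offer nothing.
2. Apply the three kernels for $j$ to obtain $z$.
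3. If $|x-z|>\ell_j+4\varepsilon$, $h_1(z)=0$ or $\rho_j=0$, offer nothing. Otherwise offer $z$ with probability $\rho_j/\rho(|x-z|)$, which is at most $1$ by monotonicity.

If $h_0(x)=0$, it offers nothing.

A candidate that passes the tests in step 3 is implemented with probability exactly $\rho_j$, and it costs at most $c_j$. The implemented moves of class $j$ therefore have marginals $\rho_jr_j\mu$ and $w_j\mu$, up to errors that sum over $j$ to $O(\varepsilon)$. This includes the errors of the $\hat r_j$. Since $c_j\le2H$, we obtain
$$\operatorname{val}(\Gamma)\ge V(\xi)-O(H\varepsilon)\ge\mathrm{OPT}-O(H^2\varepsilon).$$
All moves have length at most $1+4\varepsilon$. Finally, $\hat r=\sum_j\rho_j\hat r_j$ and $\hat w=\sum_j\hat w_j$ satisfy (2) with error $O(\varepsilon)$. ∎

### B.6 Proof of Corollary 4

Put $D^q=W^q/\varepsilon$. Apply Theorem 3 with accuracy $\varepsilon^2$ to $a\equiv1$, $b\equiv0$, $\rho\equiv1$ and $c(t)=\min\{t/D,2\}^q$. Let $Z=X$ when nothing is offered.

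Write $W_q=W_q(\nu_0,\nu_1)$. Restricting an optimal coupling to moves of length at most $D$ shows that $\mathrm{OPT}\ge1-W_q^q/D^q$. Hence
$$\|\Gamma\|-D^{-q}\,\mathbb E|X-Z|^q\ge1-W_q^q/D^q-\varepsilon^2.$$
Since $\|\Gamma\|\le1$, this gives the cost bound. It also gives $\|\Gamma\|\ge1-2\varepsilon$. By (2) and $w\mu\le\nu_1$,
$$\|\operatorname{law}(Z)-\nu_1\|\le2(1-\|\Gamma\|)+2\varepsilon^2\le6\varepsilon.\qquad∎$$

## C Proof for Section 6

We hide a mode in a random direction, as in lower bounds for non-log-concave sampling (Ge et al., 2018). We use many copies of this construction, so that the examples reveal only a few of them.

**The instances.** Let $N=100(n+1)$. For $j\le N$, let $o_j=(5Dj,0,\dots,0)$, and let $m_j$ be independent and uniform on the sphere of radius $D=8\sqrt d$.

Define $U_0(x)=|x-o_j|^2/2$ on the slab $|x_1-5Dj|\le2D$, extending the first and last slabs to infinity. In each gap between slabs, interpolate the two neighbouring quadratics by a smooth convex combination whose weights depend on $x_1/D$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let $p\propto e^{-U}$, where
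$$U(x)=U_0(x)+\sum_j\chi\Big(\frac{|x-o_j-m_j|}D\Big)\,\frac{|x-o_j-m_j|^2-|x-o_j|^2}2.$$

In each transition region, the two quadratics differ by an affine function of size $O(D^2)$ and slope $O(D)$. The weights have first and second derivatives $O(1/D)$ and $O(1/D^2)$. So the Hessian of $U$ is bounded by a universal constant $C$. By rotational symmetry about each $o_j$, the normalizing constant does not depend on the $m_j$.

Let $E_j$ and $E'_j$ be the balls of radius $D/4=2\sqrt d$ around $o_j$ and $o_j+m_j$. The function $e^{-U}$ is at most the sum of the $2N$ Gaussian bumps at these centres, and it equals the corresponding bump on each ball. Hence the balls have equal masses, which add up to $1-o(1)$ as $d\to\infty$.

Let $\mathcal X_+=\bigcup_jE_j'$. Let $g=\eta$ equal $1$ on $\mathcal X_+$ and $2/5$ elsewhere. Every move then reduces the user's error probability by $2/5$.

**What the procedure must achieve.** Translating each $E_j$ onto $E_j'$ is $1$-dominated and reduces the risk by $1/5-o(1)$. So, with probability at least $1/2$, the procedure must move mass at least $1/4-o(1)$. From $E_j$, the only accepted points within distance $2D$ are those of $E'_j$. A random user must therefore lie in some $E_j$ and be offered a point of $E_j'$ with probability at least $1/8-o(1)$.

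**What few evaluations can achieve.** Suppose that the procedure makes at most $q$ evaluations in expectation. It makes more than $100q$ with probability at most $1/100$. Given that the user lies in some $E_j$, the index $j$ is uniform, so the examples meet the user's slab with probability at most $1/100$.

If they do not, then $m_j$ remains uniform given the user, the examples and the other $m_i$. Evaluations outside the ball of radius $D/2$ around $o_j+m_j$ return answers that do not depend on $m_j$. A fixed point $y$ lies in this ball only if the angle between $y-o_j$ and $m_j$ is at most $30^\circ$. A spherical cap $\{u:\langle u,v\rangle\ge t\}$ with $|v|=1$ has normalized measure at most $e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2), so this event has probability at most $e^{-3d/8}$.

Apply a union bound to the first $100q$ evaluations and the output of the run in which the $j$th hidden mode is absent. The probability of success is at most
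$$\frac{2}{100}+(100q+1)\,e^{-3d/8}.$$
This must be at least $1/8-o(1)$, so $q\ge e^{c_0d}$ for a universal $c_0>0$ and all large $d$. ∎
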